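# Task Offloading with One Spare Slot: A Randomized Index Policy with a Bounded Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. modeled task offloading in large-scale asynchronous mobile edge computing (MEC) as a restless multi-armed bandit with $N$ users and $M$ servers, and derived its Whittle index (WI). They left open the size of the optimality gap and the extension to bandwidth allocation. We study both questions for the long-run average reward, with independent stationary users, convex penalties, and energy savings that are known when a task arrives. We propose a randomized index (RI) that draws one random number per task and needs no traffic statistics. Let deadlines be at most $D$ slots, and let one offloading slot be worth at most $V$. If every task has a spare slot, the optimality gap of the RI policy, summed over all users, is $O(D^2V)$ for every $N$, every $M$ and every load. On the same class of systems, every deterministic index policy, including the WI policy, has worst-case gap $\Omega(\sqrt M)$. Without the spare-slot assumption, the RI policy is within $O(V\min\{\sqrt M,DM/K\})$ of the Whittle relaxation, where $K$ is an explicit measure of flexibility. For $1\le K\le M/2$, no policy improves this order in the worst case. With $d$ shared resources such as bandwidth, finitely many transmission modes, and a spare slot in every task, the same index has gap $O(dD^3V\log(1+dN))$.

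## I. Introduction

### A. Mobile Edge Computing

In MEC, a wireless device sends part of its computation to servers at a nearby base station (BS). Offloading saves energy and helps the device meet its deadlines. When users outnumber servers, the BS must choose whom to serve in every time slot, and this choice has to remain cheap as the system grows.

### B. Index Policies for Large-Scale Asynchronous MEC

Xu et al. [1] formulated this choice as a restless multi-armed bandit (RMAB) and obtained the WI [2] in closed form. Their index depends only on a user's current task. Users therefore report one scalar each, and nobody has to estimate the traffic. As for performance, [1] gives only the ordering $R_{\rm WI}\le R_{\rm Opt}\le R_{\rm Relax}$ of the average rewards of the WI policy, the optimal policy and the Whittle relaxation. Bandwidth allocation is left as future work, because a second constraint makes indexability difficult to establish.

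In this paper, we ask how much reward such a simple mechanism must give up. The demand for $M$ servers fluctuates by about $\sqrt M$ per slot, which suggests a loss of that order. We show that deterministic indices do suffer this loss in the worst case, even when every task can wait. They face a dilemma. If a new valuable task always outranks an expiring cheap one, cheap tasks are lost although the valuable one could have waited. Under the opposite ranking, valuable tasks use up their slack and are lost in the next burst.

One random number per task resolves the dilemma. A task understates its value by a uniformly random amount in its first slot, and reports the full value in its second slot if it was passed over. The number of waiting tasks then grows gradually with the index needed to win a server. These tasks form a buffer that absorbs the fluctuations, wherever the load places that threshold.

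### C. Contribution

Our results concern the long-run average reward with independent stationary users, convex penalties and known energy savings. All users may be different.

- We prove that the RI policy is within $O(V\min\{\sqrt M,DM/K\})$ of the Whittle relaxation (Theorem 1). If every task has a spare slot, its total optimality gap is $O(D^2V)$, independently of $N$, $M$ and the load (Corollary 1).
- We prove that this bound on the distance to the relaxation is tight for $1\le K\le M/2$, even for policies that know the future (Theorem 2). When a fixed system with finitely many task types is replicated, the RI policy stays within a constant of the relaxation whenever any policy does (Theorem 3).
- We prove that every deterministic index policy is $\Omega(\sqrt M)$ below the optimal policy on some system in which all tasks have a spare slot (Theorem 4). This covers the WI policy of [1] and its refinement by the shorter slack time less remaining workload (STLW) rule.
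- We extend the policy to $d$ shared resources and finitely many transmission modes. The gap is $O(V\sqrt{Nd\log(1+dN)})$ in general, and is logarithmic in $N$ if every task has a spare slot (Theorem 5).

### D. Related Work

The closest analysis is that of Yu, Xu and Tong [3] for deadline scheduling without local processing. Their bound on the gap of the WI policy vanishes in light traffic, for example when the arrivals in a maximal deadline window are Poisson with mean a fixed fraction of $M$ below $1/e$.

For general RMABs, gaps are usually stated per arm. Weber and Weiss [4] proved an $o(1)$ gap under a global attractor condition. For identical arms, the gap can be made exponentially small under non-degeneracy and stability conditions [5], [6]. For fully heterogeneous arms with several constraints, an $O(1/\sqrt N)$ gap was obtained in [7]. An $O(1/N)$ gap for average-reward weakly coupled problems is the subject of [8], and an $\tilde O(1/N)$ gap for degenerate finite-horizon problems with a unique fluid solution is proved in [9]. The policies of [6], [7], [9] are computed from the statistics of all arms. Corollary 1 concerns a specific model, but it gives $O(1/N)$ per user uniformly over heterogeneous and degenerate instances, without any statistics.

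Several of our ideas have precedents. A utility loss inversely proportional to a buffer size is familiar from Lyapunov optimization [10], where the controller maintains queues and chooses a trade-off parameter. Randomly discounted values are used for constant-factor guarantees in online scheduling and matching [11], [12]. Our identity (10) is analogous to the profit identity for a market maker with a ladder of orders [13]. Appendix F uses the offset maximal inequality technique of [14].

### E. Organization

Sections II and III give the model and its RMAB formulation. Section IV presents the RI policy and the upper and lower bounds. Section V adds bandwidth allocation. Section VI discusses the limitations, and Section VII concludes. The main proofs are in the appendices.

*Notation:* $x^+=\max(x,0)$, $\mathbf 1\{\cdot\}$ is an indicator, and $\|Y\|_2=(\mathbb EY^2)^{1/2}$. To center a random function is to subtract its mean at each fixed argument.

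## II. System Model

### A. Task Arrival Model

There are $N$ independent users and $M\ge1$ servers. A task has a relative deadline $T\in\{1,\dots,D\}$ with $D\ge2$, a number $B\ge1$ of subtasks, and an energy saving $E$ per offloading slot. These parameters are revealed on arrival, and the task occupies its user for exactly $T$ slots.

After an idle slot or the last slot of a task, user $i$ receives a new task with probability $Q_i\in(0,1)$. Its parameters are drawn independently of the past from an arbitrary bounded distribution that may depend on $i$. The arrival processes do not depend on the policy, and we take them to be stationary. User $i$ receives tasks at rate
$$\rho_i=\frac{Q_i}{Q_i\mathbb E_iT+1-Q_i}.$$
For a function $f$ of a task, $\langle f\rangle=\sum_i\rho_i\mathbb E_if$ denotes its expected total over the arrivals in one slot.

### B. Computation Model

User $i$ processes $k_i\ge1$ subtasks in a slot in which it offloads, and one subtask in any other slot. Unfinished subtasks are charged at the deadline by a convex nondecreasing penalty $F_i$ with $F_i(0)=0$. The quadratic penalty of [1] is a special case. We omit the subscript $i$ when discussing one task.

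## III. Restless Multi-armed Bandit Formulation

*1) State and action.* As in [1], a user's state $(\tau,b)$ consists of its remaining slots and remaining subtasks. The action $u=1$ selects the user for offloading, and $u=0$ does not. At most $M$ users are selected per slot.

*2) State transition.* During a task, $(\tau,b)$ moves to $(\tau-1,b')$, where $b'=(b-1-(k-1)u)^+$.

*3) Reward.* The user earns $Eu\mathbf 1\{b>0\}-F(b')\mathbf 1\{\tau=1\}$.

*4) Objective.* For a policy $\pi$, let $R_\pi$ be the lower limit of the time average of the expected reward, summed over all users. Let $R_{\rm Opt}=\sup_\pi R_\pi$.

We call a selection *useful* if $b>0$. For each task, define
$$n=\min\{T,\lceil B/k\rceil\},\qquad w=\min\{T,1+\lceil (B-1)/k\rceil\}\in\{n,n+1\}.$$

**Lemma 1.** *A task has $s\le n$ useful selections, and its total reward is*
$$U(s)=sE-F\big((B-T-(k-1)s)^+\big).$$
*If $s=n$ although the task is not selected in one of its first $n$ slots, then $w=n+1$.*

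*Proof.* The bound $s\le n$ is immediate. If work remains after the deadline, its amount is $B-ks-(T-s)$. Otherwise this number is nonpositive. This gives $U(s)$. In the last case, the $n$th useful selection occurs after at least $n$ earlier slots. Hence $T\ge n+1$ and $B>k(n-1)+1$. ∎

**Definition 1 (Spare slot).** A task has a *spare slot* if $w=n+1$, that is, if $\lceil B/k\rceil<T$ and $B\not\equiv1\pmod k$. Such a task can be passed over once without losing any offloading opportunity.

Since $U$ is concave, the *marginal values*
$$v_m=(U(m)-U(m-1))^+\quad(1\le m\le n),\qquad v_{n+1}=0,$$
are nonincreasing. We let $V>0$ be an upper bound on $v_1$ over all tasks.

## IV. Randomized Index Based Task Offloading Policy

### A. Whittle Relaxation

For a price $x\ge0$ per offloading slot, put
$$\varphi(x)=\sum_{m=1}^w(v_m-x)^+,\qquad \Lambda(x)=\big\langle\#\{m:v_m>x\}\big\rangle,\qquad G(x)=Mx+\langle\varphi(x)\rangle.$$
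Here $\Lambda(x)$ is the mean demand for servers at price $x$. The function $G$ is convex, with right derivative $G'=M-\Lambda$. Relaxing the server constraint to hold on average and dualizing it gives
$$R_{\rm Relax}=\langle U(0)\rangle+\min_{x\ge0}G(x).\tag{1}$$

**Proposition 1.** *Every policy, even one that knows all future tasks, satisfies $R_\pi\le R_{\rm Relax}$.*

*Proof.* Each task satisfies $U(s)\le U(0)+\varphi(x)+xs$. Sum over tasks, and use that each slot has at most $M$ selections. ∎

### B. Randomized Index Based Policy

**Definition 2 (RI policy).** On arrival, a task draws $\theta$ independently and uniformly from $[v_w,v_1]$. In its $j$th slot, it reports the index
$$\omega=\begin{cases}\theta,& j=1;\\ v_w,& j=2\le w,\ \text{selected in its first slot};\\ v_1,& j=2\le w,\ \text{not selected in its first slot};\\ v_{j-1},& 3\le j\le w;\\ 0,& j>w.\end{cases}\tag{2}$$
Idle users report $0$. The BS selects the $M$ largest positive indices, or all positive indices if there are fewer. Ties are broken arbitrarily.

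The performance of the policy is governed by the following quantity.

**Definition 3 (Flexibility).** Let $S(x)=\langle\mathbf 1\{v_w\le x<v_1\}\rangle$. The *flexibility* of the system is
$$K=\inf_{x\ge0}\big\{|\Lambda(x)-M|+S(x)\big\}\in[0,M].$$

Here $S(x)$ is the arrival rate of tasks that want some but not all of their first $w$ slots at price $x$. Thus $K$ is large if many tasks can wait at every price at which demand is close to supply.

**Theorem 1.** *For every system of Section II,*
$$R_{\rm Opt}-R_{\rm RI}\le R_{\rm Relax}-R_{\rm RI}\le V\min\Big\{26\sqrt M,\ 6401\,\frac{DM}{K}\Big\},$$
*where the second term is infinite if $K=0$.*

*Proof.* See Appendices A and B. ∎

**Corollary 1.** *Suppose that, for every $x\ge0$, tasks with a spare slot contribute at least a fraction $\eta\in(0,1]$ of $\Lambda(x)$. Then*
$$R_{\rm Opt}-R_{\rm RI}\le R_{\rm Relax}-R_{\rm RI}\le 6401\,D^2V/\eta$$
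*for all $N$ and $M$. If every task has a spare slot, this holds with $\eta=1$.*

*Proof.* A task with a spare slot has $v_w=0$ and at most $D$ positive marginal values. Hence $S(x)\ge\eta\Lambda(x)/D$, which gives $K\ge\eta M/D$. ∎

Two observations explain (2).

- The index $\theta$ acts as a limit price. The task takes its most valuable unit of service now if the threshold for selection is below $\theta$, and tries again in the next slot otherwise.
- With uniformly spread limit prices, the population as a whole gains from movements of the threshold. A demand shock of size $\sqrt M$ moves the threshold by only $O(V\sqrt M/K)$ in root mean square.

### C. Implementations

The signaling is the same as in [1]: each user sends one scalar, and the BS finds the $M$ largest. A user needs a constant number of evaluations of $F$ per slot. It does not need $N$, $M$, $D$, $V$, $K$ or any distribution.

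For example, take $k=4$, $B=10$, $T=5$, $E=1$ and $F(x)=x^2$. Then $w=4$ and the marginal values are $22,5,1,0$. The task first reports a uniform number in $[0,22]$. It next reports $0$ if it was selected and $22$ otherwise. Its last three reports are $5,1,0$.

### D. Lower Bounds

The dependence of Theorem 1 on $M$, $D$ and $K$ cannot be improved when the benchmark is the relaxation.

**Theorem 2.** *For all integers $D\ge2$ and $1\le K\le M/2$, there is a system with $V=1$ and flexibility $K$ in which every policy, even one that knows the future, satisfies*
$$R_{\rm Relax}-R_\pi\ge\frac1{1200}\min\Big\{\sqrt M,\ \frac{DM}K\Big\}.$$

*Proof.* See Appendix C. ∎

Flexibility also decides, system by system, whether the relaxation can be approached to within a constant.

**Theorem 3.** *Fix a system whose task distributions have finite support, and let $K$ be its flexibility. Take $\nu$ independent copies of each user and $\nu M$ servers. If $K>0$, then $R_{\rm Relax}-R_{\rm RI}$ is bounded as $\nu\to\infty$. If $K=0$, then $R_{\rm Relax}-R_{\rm RI}$ and $R_{\rm Relax}-R_{\rm Opt}$ are both $\Theta(\sqrt\nu)$.*

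*Proof.* See Appendix D. ∎

Finally, the random number in (2) cannot be removed. A *deterministic index policy* gives each unfinished task an index determined by $M$, the task's parameters and history, and its own user's model, including that user's arrival statistics. It selects up to $M$ tasks in decreasing order of index, breaking ties uniformly at random.

**Theorem 4.** *There are absolute constants $c>0$ and $M_0$ with the following property. For every $M\ge M_0$ and every deterministic index policy $\pi$, there is a system with $D=V=2$, in which every task has a spare slot, such that*
$$R_{\rm Opt}-R_\pi\ge R_{\rm RI}-R_\pi\ge c\sqrt M.$$
*The same holds for the WI policy of [1] with any tie-breaking rule, and for its STLW refinement applied to the unfinished tasks.*

*Proof.* See Appendix E. ∎

## V. Joint Task Offloading and Bandwidth Allocation

Suppose that there are $d$ resources, each with capacity normalized to one per slot. The parameters of a task now include a finite menu of transmission modes. Offloading in mode $o$ consumes $\mathbf a_o\in[0,1]^d$ and reduces the saving by a bounded cost $c_o\ge0$.

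For the problem posed in [1, Sec. VI-C], take $d=2$ and let the modes be bandwidth levels. A mode uses $1/M$ of the servers and a share of the spectrum, and $c_o$ is its extra transmission energy. Our bounds do not depend on the number of modes, so the levels may be arbitrarily fine.

At a price vector $q\ge0$, a task faces the effective price $x(q)=\min_o(c_o+\mathbf a_o\cdot q)$. Define $R_{\rm Relax}$ by (1) with $G(q)=\|q\|_1+\langle\varphi(x(q))\rangle$. Proposition 1 still holds, because every selection satisfies $x(q)-c_o\le\mathbf a_o\cdot q$.

The users compute the same index (2), and send their menus when tasks arrive. In each slot, the BS takes the users with positive indices and finds an optimal vertex of
$$\max_{p\ge0}\sum_{i,o}p_{io}(\omega_i-c_{io})\quad\text{s.t.}\quad\sum_op_{io}\le1\ \ \forall i,\qquad\sum_{i,o}p_{io}\mathbf a_{io}\le\mathbf 1.\tag{3}$$
It selects user $i$ in mode $o$ if $p_{io}=1$.

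**Theorem 5.** *Let $L=d\ln(1+dN^2)$. This policy satisfies $R_{\rm Relax}-R_{\rm RI}\le12V\sqrt{NL}$. If every task has a spare slot, then*
$$R_{\rm Opt}-R_{\rm RI}\le R_{\rm Relax}-R_{\rm RI}\le35D^3VL.$$

*Proof.* See Appendix F. ∎

## VI. Discussion

The numerical constants are large and have not been optimized. The theorems describe how the gap scales, and we make no claim that the RI policy beats the WI policy at small system sizes. Theorem 4 is a worst-case statement, proved on systems in which demand equals supply over an interval of prices.

We do not treat a fixed discount factor below one, nonconvex objectives such as the completion ratio, or energy savings that must be learned. Theorems 2 and 3 bound the distance to the relaxation, so they do not show that $R_{\rm Opt}-R_{\rm RI}$ is large when $K$ is small. We do not know whether the factor $D^2$ in Corollary 1 or the factor $D^3L$ in Theorem 5 is necessary.

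## VII. Conclusions

For stationary independent users with convex penalties and known savings, one spare slot per task allows an index policy to keep its total average-reward gap bounded at every system size and load. The policy needs one random number per task and no traffic statistics, and no deterministic index has the same guarantee. With bandwidth and other shared resources, the same index has a logarithmic gap under the same conditions.

## Appendix A: A Reward Decomposition

This appendix covers both models. In Section IV, the price $q$ is a scalar, and we put $x(q)=q$ and $\kappa(q)=Mq$. In Section V, we put $\kappa(q)=\|q\|_1$. In both, $G(q)=\kappa(q)+\langle\varphi(x(q))\rangle$.

Tasks already present at time zero report $0$, and we consider slots $t>D$. Fix a sequence of horizons along which the average reward tends to $R_{\rm RI}$ and the finitely many other averages below converge. We write $\bar{\mathbb E}Y_t$ for the limiting time average of $\mathbb EY_t$. This operation is linear and vanishes on differences $Y_{t+1}-Y_t$ of bounded processes.

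**Lemma 2.** *Under (2), every selection is useful. Moreover, $U(s)-U(0)$ is at least the sum of the task's selected indices, plus $v_1-\theta$ if it is selected in its first slot.*

*Proof.* Suppose that the task is selected in its $j$th slot, so $j\le w$. If it missed an earlier slot, the work already done is at most $k(w-2)+1<B$. Otherwise $j\le n$, because a task with $w=n+1$ has $v_w=0$ and cannot win both of its first two slots. The work already done is then at most $k(n-1)<B$.

After $\theta$ is replaced by $v_1$, the selected indices are positive values $v_m$ with $s$ distinct subscripts. Their sum is at most $v_1+\dots+v_s=U(s)-U(0)$. ∎

For each task, let $\delta=v_1-v_w$, and let $y(q)$ be the point of $[v_w,v_1]$ nearest to $x(q)$. Fractions with denominator $\delta$ are read as zero if $\delta=0$. Define
$$W(q,q')=\Big\langle\frac{(y(q)-y(q'))^2}{2\delta}\Big\rangle\ge0.$$

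Define the *nominal index* $z_{i,t}$ to run through $v_1,v_w,v_2,\dots,v_{w-1}$ in the first $w$ slots of a task (just $v_1$ if $w=1$), and to be zero otherwise. It does not depend on the policy. Using the effective price of the current task, put
$$f_{i,t}(q)=(z_{i,t}-x(q))^+,\qquad g_i(q)=\mathbb Ef_{i,t}(q)=\rho_i\mathbb E_i\varphi(x(q)).$$
Let $r_{i,t}$ be the number of slots of the current task after slot $t$, with $r_{i,t}=0$ for an idle user. We use three centered random functions:
$$\xi_t(q):\quad\text{the centered version of }\ \sum_if_{i,t}(q),\tag{4}$$
$$X_t(q,q'):\quad\text{the centered version of}\sum_{\text{arrivals at }t}\mathbf 1\{\theta\le x(q)\}\,(y(q)-y(q')),\tag{5}$$
$$J_t(q):\quad\text{the centered version of }\ \sum_i\Big[\sum_{j=0}^{r_{i,t}}f_{i,t+j}(q)-r_{i,t}\,g_i(q)\Big].\tag{6}$$
All three are determined by the history $\mathcal F_t$ through slot $t$.

**Lemma 3.** *Let $(q_t)$ be bounded prices with $q_t$ determined by $\mathcal F_t$. Suppose that the sum $\Omega_t$ of the indices selected in slot $t$, less mode costs, satisfies*
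$$\Omega_t\ge\kappa(q_t)+\sum_i(\omega_{i,t}-x_i(q_t))^+-e_t.\tag{7}$$
*Call a task arriving at $t$ mismatched if its action in slot $t$ differs from $\mathbf 1\{\theta>x(q_t)\}$. Let $e'_t$ be the sum of $\delta$ over these tasks. Then*
$$R_{\rm Relax}-R_{\rm RI}\le\bar{\mathbb E}\big[e_t+e_t'-W(q_t,q_{t+1})-X_t(q_t,q_{t+1})-\xi_t(q_t)\big],\tag{8}$$
$$\bar{\mathbb E}\,\xi_t(q_t)=\bar{\mathbb E}\big[J_{t+1}(q_{t+1})-J_{t+1}(q_t)\big].\tag{9}$$

*Proof.* Combine Lemma 2 with (7), and collect the terms that belong to each task. Consider a task with $w\ge2$. Write $x,y$ and $x',y'$ for its values of $x(q_t),y(q_t)$ in its first and second slots. Since $(v_1-x')^+=(v_w-x')^++v_1-y'$, these two slots contribute
$$(\theta-x)^++(v_w-x')^++v_1-\begin{cases}\theta,&\text{if selected in the first slot},\\ y',&\text{otherwise}.\end{cases}$$
If the task is not mismatched, checking the cases $\theta>x$ and $\theta\le x$ shows that this equals
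$$(v_1-x)^++(v_w-x')^++\mathbf 1\{\theta\le x\}(y-y').$$
A mismatch changes it by $|\theta-y'|\le\delta$. In later slots, and for tasks with $w=1$, the reported and nominal indices agree. Therefore
$$R_{\rm RI}-\langle U(0)\rangle\ge\bar{\mathbb E}\Big[G(q_t)+\xi_t(q_t)+\!\!\sum_{\text{arrivals at }t}\!\!\mathbf 1\{\theta\le x(q_t)\}\big(y(q_t)-y(q_{t+1})\big)-e_t-e'_t\Big].$$

For fixed $q$ and $\delta>0$, the probability that $\theta\le x(q)$ is $(y(q)-v_w)/\delta$. With $\Psi(q)=\langle(y(q)-v_w)^2/(2\delta)\rangle$, the mean of the sum in (5) is thus
$$\Big\langle\frac{(y(q)-v_w)(y(q)-y(q'))}{\delta}\Big\rangle=\Psi(q)-\Psi(q')+W(q,q').\tag{10}$$
The terms in $\Psi$ telescope, and $G(q_t)\ge\min G$. This proves (8).

For (9), let $Y_t$ be the bracket in (6) for one user and a fixed $q$. We claim that $\mathbb E[Y_{t+1}\mid\mathcal F_t]=Y_t-f_{i,t}+g_i$. If $r_{i,t}\ge1$, this is immediate. If $r_{i,t}=0$, the right side is $g_i$. The left side is $Q_i(\mathbb E_i\varphi-(\mathbb E_iT-1)g_i)$, which equals $g_i$ by the formula for $\rho_i$. Summing over users gives $\mathbb E[J_{t+1}(q)\mid\mathcal F_t]=J_t(q)-\xi_t(q)$. Substitute $q=q_t$, average, and shift the time index in $J_t(q_t)$. ∎

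## Appendix B: Proof of Theorem 1

We first record a standard maximal inequality.

**Lemma 4.** *Let the triples $(I_i,\zeta_i,\zeta_i')$ be independent, with $I_i\in\{0,1\}$ and $\sum_i\mathbb EI_i\le4M$. Let $H(u,x)=\sum_iI_i\mathbf 1\{\zeta_i\le u,\ \zeta'_i>x\}$. Then $\|\sup_{u,x}|H-\mathbb EH|\|_2\le8\sqrt M$.*

*Proof.* By symmetrization [15, Sec. 2.3], the norm is at most twice that of the supremum of the uncentered sum with independent random signs $\varepsilon_i$ inserted. Condition on the triples. Lévy's inequality [15, App. A.1] implies that the partial sums $\Sigma_1,\dots,\Sigma_N$ of independent symmetric random vectors satisfy $\mathbb E\max_j\|\Sigma_j\|^2\le2\mathbb E\|\Sigma_N\|^2$. Apply it with the terms ordered by $\zeta_i$, using the supremum norm in $x$. Apply it again with the terms in decreasing order of $\zeta_i'$. The conditional second moment is at most $4\sum_iI_i$, so the required norm is at most $2\sqrt{16M}$. ∎

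**Step 1: The threshold.** Let $\lambda_t$ be the $(M+1)$st largest index in slot $t$, or zero if $N\le M$. For $x\ge0$, define
$$C_t(x)=\#\{i:\omega_{i,t}>x\},\qquad A_t(x)=\#\{i:z_{i,t}>x\},$$
$$P_t(u,x)=\#\{\text{arrivals at }t:\ \theta\le u,\ v_w\le x<v_1\},\qquad P=\mathbb EP_t.$$
Then $\mathbb EA_t=\Lambda$, and $\lambda_t>x$ if and only if $C_t(x)>M$. If $\delta>0$, then $\theta$ is continuous and independent of the other indices in its slot. Almost surely, such a task is selected on arrival if and only if $\theta>\lambda_t$. Hence
$$C_t(x)=A_t(x)-P_t(x,x)+P_{t-1}(\lambda_{t-1},x).\tag{11}$$

**Step 2: A price floor.** Let $x_0=\min\{x\ge0:\Lambda(x)\le4M\}\le V$, and set $q_t=\max\{\lambda_t,x_0\}$. We show that
$$\Pr(\lambda_t<x_0)\le1/M.\tag{12}$$
Fix $0\le x<x_0$. Let $\tilde A_t(x)$ be the version of $A_t(x)$ in which every task with $w\ge2$ swaps its first two nominal indices. It is a sum of independent indicators with mean $\Lambda(x)>4M$.

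Every first index is at least $v_w$, and at most $M$ tasks were selected in slot $t-1$. Thus $C_t(x)\ge\tilde A_t(x)-M$. So $\lambda_t\le x$ implies $\tilde A_t(x)\le2M$, which has probability at most $4/\Lambda(x)\le1/M$ by Chebyshev's inequality. Letting $x\uparrow x_0$ gives (12).

Since $\Omega_t=M\lambda_t+\sum_i(\omega_{i,t}-\lambda_t)^+$, inequality (7) holds with $e_t=MV\mathbf 1\{\lambda_t<x_0\}$. Almost surely, a task with $\delta>0$ is mismatched only if $\lambda_t<x_0$ and the task is selected. Hence $e_t'\le e_t$, and
$$\bar{\mathbb E}(e_t+e_t')\le2V.\tag{13}$$

**Step 3: Fluctuations.** Put
$$\alpha_t=\sup_{x\ge x_0}|A_t(x)-\Lambda(x)|,\qquad\gamma_t=\sup_{u\ge0,\,x\ge x_0}|P_t(u,x)-P(u,x)|.$$
Only marginal values above $x_0$ enter these counts, and their rate is at most $4M$. Also, $\mathbf 1\{v_w\le x<v_1\}=\mathbf 1\{v_1>x\}-\mathbf 1\{v_w>x\}$. Lemma 4 therefore gives $\|\alpha_t\|_2\le8\sqrt M$ and $\|\gamma_t\|_2\le16\sqrt M$. For $q,q'\in[x_0,V]$,
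$$|\xi_t(q)|=\Big|\int_q^V(A_t-\Lambda)\,dx\Big|\le V\alpha_t,\qquad|X_t(q,q')|=\Big|\int_{q'}^q(P_t-P)(q,x)\,dx\Big|\le\gamma_t|q-q'|.\tag{14}$$
By (8), (13) and (14), the gap is at most $2V+24V\sqrt M\le26V\sqrt M$. This is the first bound.

For almost every $x$, the derivative $-J_t'(x)$ is the centered version of
$$\sum_{j=0}^{D-1}\sum_i\mathbf 1\{r_{i,t}\ge j,\ z_{i,t+j}>x\}-\sum_{j=1}^{D-1}\sum_i\mathbf 1\{r_{i,t}\ge j\}\Pr(z_{i,t}>x).$$
On $x\ge x_0$, Lemma 4 applies to each of the first $D$ inner sums. For the others, write $\Pr(z_{i,t}>x)$ as the mean of an indicator involving an independent copy of $z_{i,t}$, and apply Jensen's inequality and Lemma 4. Consequently,
$$\big\|\text{Lipschitz constant of }J_t\text{ on }[x_0,V]\big\|_2\le8(2D-1)\sqrt M.\tag{15}$$

**Step 4: The price moves slowly.** Assume $K>0$. Write $u=q_{t-1}$, $u'=q_t$ and $\Delta_t=|u'-u|$. Let $\sigma$ be the sign of $u'-u$, and let $I$ be the open interval between $u$ and $u'$. Put $Z_t=\alpha_t+\gamma_t+\gamma_{t-1}$, so that $\|Z_t\|_2\le40\sqrt M$.

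Take $x\in I$. If $\sigma=1$, then $C_t(x)>M$ and $\lambda_{t-1}\le u$. If $\sigma=-1$, then $C_t(x)\le M$ and $\lambda_{t-1}=u$. Since $P$ is nondecreasing in its first argument, (11) gives in both cases
$$\sigma G'(x)+|P(x,x)-P(u,x)|\le Z_t.$$
In particular, $\frac12(\sigma G'(x)+|G'(x)|)=(\sigma G'(x))^+\le Z_t$. Add these two inequalities and integrate over $I$. We have
$$\int_I|P(x,x)-P(u,x)|\,dx=\Big\langle\frac1\delta\int_{I\cap[v_w,v_1)}|x-y(u)|\,dx\Big\rangle=W(u,u'),$$
and so
$$\tfrac32\big(G(u')-G(u)\big)+\tfrac12\int_I|G'|\,dx+W(u,u')\le2Z_t\Delta_t.\tag{16}$$

On $I$, let $\psi(x)=\min\{|x-u|,|x-u'|\}/V\le\frac12$. For a task with $\delta>0$, let $I'=I\cap(v_w,v_1)$, whose length is $l=|y(u)-y(u')|$. If $(v_w,v_1)\subseteq I$, then $l=\delta$ and $\int_{I'}\psi\le l/2=l^2/(2\delta)$. Otherwise $I'$ is empty or shares an endpoint with $I$, and $\int_{I'}\psi\le l^2/(2V)\le l^2/(2\delta)$. Summing over tasks gives $W(u,u')\ge\int_I\psi S$. Hence
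$$\tfrac12\int_I|G'|\,dx+W(u,u')\ge\int_I\psi\,(|G'|+S)\,dx\ge\frac{K\Delta_t^2}{4V}.$$
Insert this in (16) and average over time. The terms in $G$ telescope, and the Cauchy–Schwarz inequality yields
$$(\bar{\mathbb E}\Delta_t^2)^{1/2}\le320\,V\sqrt M/K.\tag{17}$$

**Step 5: Conclusion.** Substitute (9) in (8) and drop $W\ge0$. By (13)–(15), (17) and the Cauchy–Schwarz inequality,
$$R_{\rm Relax}-R_{\rm RI}\le2V+8(2D+1)\sqrt M\cdot\frac{320V\sqrt M}K\le6401\,\frac{DVM}K,$$
where we used $D\ge2$ and $K\le M$. ∎

## Appendix C: Proof of Theorem 2

Call a user *short* if $Q=\frac12$, $T=B=k=2$, and $E>0$ is fixed. Its tasks arrive at rate $\frac13$ and incur no penalty. Each earns $E$ if it is selected in at least one of its two slots. Thus $n=1$, $w=2$ and $v_1=E$.

Take $3K$ short users with $E=1$. Add $4(M-K)$ *long* users with $k=1$, $T=B=D$, $Q=1/(D+1)$, and $E$ equal to $0$ or $1$ with equal probability. A long user has $\rho=1/(2D)$, $w=n=D$ and $v_m=E$ for $m\le D$. For $x<1$, we get $\Lambda(x)=M$ and $S(x)=K$. The flexibility is therefore $K$, and $R_{\rm Relax}=M$.

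Consider a window of $\ell\ge2D$ slots. Let $o$ denote the overlap of a long task with the window, and put
$$Y=\sum_{\text{long tasks}}Eo+\#\{\text{short tasks that meet the window}\}.$$
Every schedule earns at most $\min\{M\ell,Y\}$ in the window, and $\mathbb EY=M\ell+K$. The expected loss relative to $M\ell$ is thus at least $\frac12\mathbb E|Y-\mathbb EY|-K$.

Given the arrival times, $Y$ is a constant plus $\frac12\sum\varepsilon o$, with independent random signs $\varepsilon$. Adding a constant cannot decrease the mean absolute value of a symmetric variable. Khintchine's inequality [16] states that $\mathbb E|\sum\varepsilon o|\ge(\sum o^2/2)^{1/2}$. If $H$ long tasks lie entirely in the window, it follows that
$$\mathbb E|Y-\mathbb EY|\ge\frac{D}{2\sqrt2}\,\mathbb E\sqrt H.$$
Let $h=4(M-K)\ell/D\ge2M\ell/D$. Then $H\le h$ and $\mathbb EH\ge h/4$, so $\mathbb E\sqrt H\ge\sqrt h/4$. The loss in the window is at least $\sqrt{MD\ell}/16-K$.

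Choose $\ell=\lceil\max\{2D,1024K^2/(MD)\}\rceil$. Then $K\le\sqrt{MD\ell}/32$, so the loss per slot is at least $\sqrt{MD/\ell}/32$. Rounding up increases $\ell$ by a factor of at most $5/4$, which gives the stated bound. ∎

## Appendix D: Proof of Theorem 3

The replicated system has flexibility $\nu K$, so both upper bounds follow from Theorem 1.

Suppose that $K=0$. The functions $\Lambda$ and $S$ are right-continuous and take finitely many values. Hence there is an $x>0$, at some distance $\epsilon>0$ from all marginal values, at which the replicated system has $\Lambda(x)=\nu M$ and $S(x)=0$. This $x$ minimizes $G$.

Every task with $v_1>x$ has $v_w>x$, and so $w=n$. If it is not selected in one of its first $n$ slots, Lemma 1 gives $s<n$. In that case,
$$U(s)\le U(0)+\varphi(x)+xs-\epsilon.$$
The number of tasks with $v_1>x$ that are in their first $n$ slots at time $t$ is the count $A_t(x)$ of Appendix B. At least $(A_t(x)-\nu M)^+$ of them are not selected, and each task is counted in at most $D$ slots. The proof of Proposition 1 now gives, for every policy,
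$$R_{\rm Relax}-R_\pi\ge\frac\epsilon D\,\mathbb E(A_t(x)-\nu M)^+.$$
The variable $A_t(x)$ is a sum of $\nu$ independent copies of a bounded variable with mean $M$. That variable has positive variance, since all users are idle with positive probability. By the central limit theorem, the right side is $\Omega(\sqrt\nu)$. ∎

## Appendix E: Proof of Theorem 4

We use the short users of Appendix C, called *high* if $E=2$ and *low* if $E=1$. For any mixture of them, $S=\Lambda$ and $K=M$. By Theorem 1, $R_{\rm Relax}-R_{\rm RI}=O(1)$. It therefore suffices to find a mixture with $R_{\rm Relax}-R_\pi=\Omega(\sqrt M)$.

An unfinished task is either *new*, in state $(2,2)$, or *old*, in state $(1,1)$. For a given $M$, the policy assigns four indices that do not depend on the mixture. Let $H_t$ be the number of high arrivals in slot $t$.

*Case 1: A new high task has a strictly larger index than both kinds of low task.* Let $m=\lceil\sqrt M\rceil$, and take $3(M-m)$ high users and $3m$ low users. Then $\Lambda(0)=M$, so $R_{\rm Relax}$ is the total value of all arrivals per slot.

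A low task arriving at $t$ is never selected if $H_t\ge M$ and $H_{t+1}\ge M$. A user cannot receive tasks in consecutive slots, so $H_t$ and $H_{t+1}$ are two cells of a multinomial vector with three equally likely cells. Their means are $M-m$ and their correlation is $-\frac12$. By the central limit theorem, the probability of this event has a positive limit. Low tasks arrive independently of it at rate $m$, so the loss is $\Omega(\sqrt M)$.

*Case 2: Some kind of low task has an index at least that of a new high task.* Take $3M$ high users and $3M^2$ low users. Then $R_{\rm Relax}=2M$.

With probability $1-O(M^{-2})$, at least $M^2/2$ low tasks arrive in each of the slots $t-1$ and $t$. Slot $t$ then contains at least $M^2/2-M$ low tasks of each kind, and each new high task is selected with probability $O(1/M)$. The expected number of new high tasks selected is therefore $O(1)$.

At most $\min\{M,H_{t-1}\}$ old high tasks are selected. The expected reward in the slot is thus at most
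$$2M-\mathbb E(M-H_{t-1})^++O(1).$$
Since $H_{t-1}$ is binomial with parameters $3M$ and $\frac13$, the loss is $\Omega(\sqrt M)$.

The WI of [1, Theorem 2] equals $E$ in both states, for every discount factor. It falls under Case 1, which does not use the tie-breaking rule. The STLW rule ranks old tasks before new ones, and each group by $E$, so it falls under Case 2. ∎

## Appendix F: Proof of Theorem 5

**Step 1: Rounding.** Add slack variables to (3). At a vertex, the number of positive variables is at most the number of participating users plus $d$. Each user accounts for at least one positive variable, counting its slack, and a user with a fractional entry accounts for at least two. So at most $d$ users are fractional.

Let $q^\circ$ be an optimal dual price. The value of (3) is
$$\|q^\circ\|_1+\sum_i(\omega_i-x_i(q^\circ))^+\le NV.$$
By complementary slackness, every selected user has $\omega_i\ge x_i(q^\circ)$, and every nonfractional user with $\omega_i>x_i(q^\circ)$ is selected.

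Round each coordinate of $q^\circ$ down to a multiple of $V/(dN)$, and call the result $q_t$. It lies in a fixed grid $\Gamma$ with $\ln|\Gamma|=L$, and $0\le x(q^\circ)-x(q_t)\le V/N$ for every task. Hence (7) holds with $e_t=(d+1)V$.

A mismatched task is fractional or has $\theta\in[x(q_t),x(q_t)+V/N]$. For a fixed $q$, let $Y(q)$ be the sum of $\delta$ over the arrivals with $\theta\in[x(q),x(q)+V/N]$. It is a sum of independent variables in $[0,V]$ with total mean at most $V$, so $\mathbb Ee^{Y(q)/V}\le e^2$. We use the following consequence of Jensen's inequality:
$$\mathbb Ee^{\eta Y_j}\le1\ \ (j=1,\dots,m)\quad\Longrightarrow\quad\mathbb E\max_jY_j\le\eta^{-1}\ln m.\tag{18}$$
It gives $\mathbb E\max_{q\in\Gamma}Y(q)\le(L+2)V$. Since $L\ge d\ln2$,
$$\bar{\mathbb E}(e_t+e_t')\le(2d+3+L)V\le9LV.\tag{19}$$

**Step 2: The general bound.** The functions $\xi_t(q)$ and $X_t(q,q')$ are sums of $N$ independent centered terms, with ranges of length at most $V$ and $2V$. Hoeffding's lemma and (18) give
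$$\mathbb E\max_\Gamma(-\xi_t)\le V\sqrt{NL/2},\qquad\mathbb E\max_{\Gamma^2}(-X_t)\le2V\sqrt{NL}.$$
If $L\le N$, then (8) and (19) bound the gap by $12V\sqrt{NL}$. If $L>N$, note that each selected mode has $\omega\ge c_o$. Lemma 2 then gives $R_{\rm RI}\ge\langle U(0)\rangle$, so the gap is at most $G(0)\le NV$.

**Step 3: The bound with spare slots.** Now $v_w=0$ for all tasks, so $y(q)=\min\{x(q),v_1\}$. Fix $q,q'\in\Gamma$, and put
$$\chi_i=\rho_i\mathbb E_i(y(q)-y(q'))^2,\qquad\chi(q,q')=\sum_i\chi_i\le2V\,W(q,q').\tag{20}$$

Since $z_{i,t}\le v_1$, we have $|f_{i,t}(q)-f_{i,t}(q')|\le|y(q)-y(q')|$ for the current task. The right side, taken as zero for an idle user, has stationary second moment $\rho_i\mathbb E_i[T(y(q)-y(q'))^2]\le D\chi_i$. So the increment from $q$ to $q'$ of each of the two parts of the bracket in (6) has second moment at most $D^3\chi_i$.

Therefore $J_{t+1}(q')-J_{t+1}(q)$ is a sum of independent centered terms bounded by $4DV$, with total variance at most $4D^3\chi$. Likewise, $X_t(q,q')$ is a sum of independent centered terms bounded by $2V$, with total variance at most $\chi$.

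A sum $Y$ of independent centered terms bounded by $1/\eta$ satisfies $\mathbb Ee^{\eta Y}\le e^{\eta^2\operatorname{Var}Y}$, because $e^u\le1+u+u^2$ for $|u|\le1$. Apply (18) on $\Gamma^2$, with $\eta=1/(4V)$ and with $\eta=1/(16D^3V)$. We obtain
$$\mathbb E\max_{q,q'}\Big[-X_t(q,q')-\frac{\chi(q,q')}{4V}\Big]\le8LV,$$
$$\mathbb E\max_{q,q'}\Big[J_{t+1}(q)-J_{t+1}(q')-\frac{\chi(q,q')}{4V}\Big]\le32D^3LV.$$
By (20), the term $W$ in (8) pays for both subtracted terms. Together with (9) and (19), this gives
$$R_{\rm Relax}-R_{\rm RI}\le(17+32D^3)LV\le35D^3LV.\qquad∎$$
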